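# Two-Message Certificates for Monte Carlo Lower Bounds without Running the Sampler

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized approximation schemes for counting often rest on long Markov chains or on sequential importance sampling. We show how they can certify a lower bound to a verifier that neither runs nor knows the sampler. Let $Z$ be the sum of a nonnegative weight function over $n$-bit strings, and suppose the prover can approximately sample each bit of the weighted distribution given the earlier bits. The verifier sends a random string. A single reply then certifies a lower bound within a factor $e^{\epsilon}$ of $Z$. For any fixed $\gamma>0$ and fixed confidence, checking the reply amounts to evaluating $O((n/\epsilon)^{2+\gamma})$ weights, and producing it takes polynomial time and polynomially many calls to the sampler. Soundness is unconditional. This gives a two-message lower bound protocol, as in Goldwasser and Sipser's, with a polynomial-time prover for every counting problem whose prefix sums admit a fully polynomial randomized approximation scheme. If at least one of several provers is honest, the verifier obtains a two-sided approximation, expectations, and samples. With a single prover, a general two-sided guarantee would collapse the polynomial hierarchy. Under the analogous sampling assumption, we also make any private-coin interactive proof public-coin with one extra round and polynomial overhead for the prover.

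## 1 Introduction

Must one run a Markov chain to believe a count it produced? Recognizing a perfect matching of a graph is trivial, whereas drawing one at random is so involved that a polynomial-time algorithm for general graphs appeared only recently [18]. A user who delegates such a computation would like to pay only for recognizing solutions. The user would also prefer not to depend on the implementation of the sampler or on a proof that it mixes.

Harviainen, Kaski, and Koivisto [14] introduced verifiable randomized approximation schemes. Their verifier sends one message, receives one, and does about the square root of the total work, provided the estimator has a small arithmetic circuit of low degree. They asked whether sequential importance sampling, rejection sampling, and Markov chain Monte Carlo can be brought within reach. Interactive proofs of proximity handle arbitrary bounded estimators, but the verifier still generates some of the samples [1, 11]. General delegation protocols use more rounds, and their cost grows with the time and space of the delegated algorithm [20]. Throughout, we require soundness against computationally unbounded provers.

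For *lower bounds* on a count, two known methods free the verifier from the sampler. The protocol of Goldwasser and Sipser [12] has two messages, but its prover must find a solution with a prescribed hash value. An efficient sampler is not known to help with that task. For a Hamming ball and a linear hash, it is the problem of decoding a random linear code. The second method descends the tree of partial solutions, with the prover announcing branching probabilities and the verifier tossing the coins [17, 4]. Approximate counting suffices for this prover, but the number of rounds is the depth of the tree.

The same divide appears in Arnon and Rothblum's [3] two prover-efficient emulations of private coins by public coins. One keeps the rounds few but assumes that an associated function can be inverted. The other needs only approximate counting but splits the messages into many rounds. Approximate lower bound arguments [8] are non-interactive, but their prover holds the set as an explicit list.

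We obtain two messages and an efficient prover together. Let $w$ be a nonnegative function on $\{0,1\}^n$, and put

$$Z:=\sum_x w(x),\qquad \pi(x):=w(x)/Z .$$

Assume that the prover can approximately sample a bit of $x\sim\pi$ given the preceding bits. This is the usual consequence of self-reducibility [15]. For any fixed $\gamma>0$ and fixed confidence, we prove the following.

- **Lower bounds (Theorem 5).** With polynomially many calls to the sampler, the prover certifies a bound within a factor $e^{\epsilon}$ of $Z$. The verifier evaluates $w$ at $O((n/\epsilon)^{2+\gamma})$ points. Its cost does not depend on any mixing time, variance, or circuit degree.
- **Two-sided inference (Theorem 8).** If the same message goes to several provers and one of them is honest, the best reply yields an approximation of $Z$, expectations under $\pi$, and an approximate sample. Earlier one-round protocols with efficient competing provers and unconditional soundness cover computations of low depth [7].
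- **Public coins (Theorem 9).** If the bits of a verifier's messages and coins can be sampled in the same sense, its interactive proof can be made public-coin with one extra round and polynomial overhead for the prover.

Our idea is to replace hashing by compression. The verifier sends $M$ random strings. The prover exhibits $M$ solutions whose differences from these strings have a short joint description, which is possible only if solutions are plentiful. The difficulty is that the verifier does not know the branching probabilities, and describing them would use up the savings.

We overcome this with polar coding [2], applied across the $M$ solutions one coordinate at a time. The encoder follows the use of polar codes for lossy compression and channel simulation [16, 22, 21]. Its analysis adapts the large-kernel and pruning techniques of Guruswami, Riazanov, and Ye [13] and Wang and Duursma [25, 26]. The coding exponent is theirs. We prove the variant we need, in which the decoder knows nothing about the source.

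Section 2 describes the verifier. Section 3 constructs the prover and gives examples. Section 4 contains the two extensions, and Section 5 discusses limitations.

We write $\log$ for the binary logarithm, $\oplus$ for bitwise addition, and $\tilde O(\cdot)$ for bounds that omit polylogarithmic factors. Hidden constants may depend on $\gamma$. For $p\in[0,1]^m$, we write $\mathrm{Ber}_p$ for the distribution of $m$ independent bits with means $p_1,\dots,p_m$.

## 2 Proving and verifying with compression

We first fix a format for descriptions. Soundness will then follow from Kraft's inequality.

### 2.1 Descriptions

Let $b\ge4$ be a constant and $M=b^\ell$ with $\ell\ge1$. Let $G_1,\dots,G_\ell$ be invertible $b\times b$ matrices over $\mathbb F_2$, called *kernels*. For $e\in\mathbb F_2^{b^d}$ with $1\le d\le\ell$, define $T_de=(e^1,\dots,e^b)$ as follows. Cut $e$ into consecutive groups of $b$ bits, multiply each group by $G_d$, and let $e^k$ collect the $k$th bits of the products. The map $T_d$ is a linear bijection.

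**Definition 1.** A *description of order $d$* is a bit string $c$ of one of the following forms. It specifies a vector $e(c)\in\mathbb F_2^{b^d}$.

1. The string $00$ specifies the zero vector.
2. The string $01$, followed by $b^d$ bits, specifies those bits.
3. For $d\ge1$, the string $10$, followed by descriptions $c_1,\dots,c_b$ of order $d-1$, specifies $T_d^{-1}(e(c_1),\dots,e(c_b))$.

By induction, the descriptions of a given order form a prefix-free set. A description of order $\ell$ has length $|c|\le5M$ and can be decoded in time $\tilde O(M)$.

### 2.2 Certificates and their values

The verifier proceeds as follows.

**Algorithm V**

**V1** Send a *challenge*, consisting of independent, uniformly random kernels $G_1,\dots,G_\ell$ and *masks* $r_1,\dots,r_n\in\{0,1\}^M$.

**V2** Receive a *certificate* $c=c_1c_2\cdots c_n$, where each $c_i$ is a description of order $\ell$.

**V3** Form the $M\times n$ matrix whose $i$th column is $r_i\oplus e(c_i)$. Call its rows $x^1,\dots,x^M$ the *witnesses*.

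**V4** Return the *value*

$$V(c):=\Big(2^{\,nM-|c|}\prod_{j=1}^M w(x^j)\Big)^{1/M}.$$

A malformed reply has value zero. Note that the challenge does not depend on $w$.

**Lemma 1.** *For every nonnegative $w$, every choice of kernels, and every $\epsilon>0$, the probability over the masks that some certificate has value greater than $e^\epsilon Z$ is at most $e^{-\epsilon M}$.*

*Proof.* For a fixed $c$, the witnesses are independent and uniform, so $\mathbb E[V(c)^M]=2^{-|c|}Z^M$. The certificates form a prefix-free set, and Kraft's inequality gives $\mathbb E\sum_cV(c)^M\le Z^M$. Apply Markov's inequality. ∎

### 2.3 Example: A subcube

Let $w$ be the indicator of a subcube. The prover sends $00$ for each free coordinate. For each fixed coordinate, it spells out the required column using the second form. The value is $2^{-2n/M}Z$.

In general, each row has its own conditional probability for the next bit, and only the prover knows it. The next section reduces this situation to the two cases of the example.

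## 3 Verifiable lower bounds from samplers

### 3.1 Encoding biased bits

Put $\eta:=M^{-2}$. The following recursive algorithm takes an order $d$, probabilities $p\in[0,1]^{b^d}$, and a mask $r\in\{0,1\}^{b^d}$. It returns a description $c$ and a vector $x$.

**Algorithm E**

**E1** If $|2p_j-1|\le\eta$ for all $j$, return $c:=00$ and $x:=r$.

**E2** Otherwise, if $d=0$ or $\min\{p_j,1-p_j\}\le\eta$ for all $j$, draw $x\sim\mathrm{Ber}_p$. Return $x$ and the description $01$ followed by $x\oplus r$.

**E3** Otherwise, let $(r^1,\dots,r^b):=T_dr$. For $k=1,\dots,b$, compute

$$p^k_j:=\Pr\big(U^k_j=1\mid U^1=u^1,\dots,U^{k-1}=u^{k-1}\big),\tag{1}$$

where $(U^1,\dots,U^b)=T_dX$ and $X\sim\mathrm{Ber}_p$, and obtain $(c_k,u^k)$ by a recursive call on $(d-1,p^k,r^k)$. Return $c:=10\,c_1\cdots c_b$ and $x:=T_d^{-1}(u^1,\dots,u^b)$.

The groups of $X$ are independent. Hence the conditional distribution of $U^k$ is $\mathrm{Ber}_{p^k}$, and $p^k_j$ is found by enumerating the $2^b$ values of group $j$. By induction, $x$ lies in the support of $\mathrm{Ber}_p$, so (1) is well defined. By linearity, $x=r\oplus e(c)$.

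Suppose the initial probabilities have denominator $J\ge2$. Store each probability as a pair of integer weights. One level of recursion takes the bit length from $B$ to at most $bB+b$. A call of order $\ell$ therefore uses $O(M\log M)$ exact operations on integers of $O(M\log J)$ bits.

For the analysis, let the *ideal encoder* be the variant that draws $x\sim\mathrm{Ber}_p$ in step E1 as well. The *trace* of either encoder consists of $x$ and the tree of calls, each labeled by the step it executes. The trace determines $|c|$. Let $K$ denote the number of calls.

**Lemma 2.** *Fix the kernels and $p\in[0,1]^M$.*

*(a) The ideal encoder returns $x\sim\mathrm{Ber}_p$.*

*(b) If $r$ is uniform, the traces of the two encoders are within total variation distance $1/(2M)$.*

*(c) For the ideal encoder, $2^{M-|c|}\,\mathrm{Ber}_p(x)\ge2^{-L}$, where $L\ge0$ is a random variable with $\mathbb E L\le6\,\mathbb EK$.*

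*Proof.* Part (a) follows by induction and the chain rule.

For (b), we show by induction that the distance is at most $m\eta/2$ for a call of size $m=b^d$. In step E1 we compare the uniform distribution with $\mathrm{Ber}_p$, and their distance is at most $\sum_j|p_j-1/2|\le m\eta/2$. In step E2 the distance is zero. In step E3 the masks $r^1,\dots,r^b$ are independent and uniform. Couple the recursive calls in order. As long as the earlier traces agree, both encoders use the same $p^k$, and $r^k$ is independent of those traces. The $b$ failure probabilities sum to at most $m\eta/2$.

For (c), the chain rule writes $-\log\mathrm{Ber}_p(x)$ as the sum of the corresponding quantities over the calls that execute E1 or E2. Let $F$ be the total size of the E1 calls. Each of their bits has probability at least $(1-\eta)/2$, so together they contribute at most $F(1+2\eta)$. Let $S$ be the contribution of the E2 calls. Since $|c|=2K+M-F$, the claimed inequality holds with

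$$L:=2K+2M\eta+S.$$

Given its input, an E2 call has expected contribution equal to its entropy. This is at most $1$ if $d=0$. Otherwise it is at most $2\sqrt\eta$ per bit, because a bit of mean $q$ has entropy at most $2\sqrt{q(1-q)}$. Thus $\mathbb ES\le\mathbb EK+2$, and $\mathbb EL\le3\,\mathbb EK+3\le6\,\mathbb EK$. ∎

### 3.2 Polarization

We next show that $K$ is not much larger than $\sqrt M$.

A *source* is a finitely supported random pair $(P,X)\in[0,1]\times\{0,1\}$ with $\Pr(X=1\mid P)=P$. Given $\alpha\in(0,1/2)$, define

$$z:=\mathbb E\,2\sqrt{P(1-P)},\qquad t:=\mathbb E\,|2P-1|,\qquad \varphi:=\min\{z,t\}^\alpha .$$

Take $b$ independent copies of the source and a kernel $G$. Write $X=(X_1,\dots,X_b)$ and $U=GX$. The *$k$th child* is the source $(P',U_k)$, where $P':=\Pr(U_k=1\mid P_1,\dots,P_b,U_{<k})$. Denote its parameters by $z_k,t_k,\varphi_k$.

**Lemma 3.** *For every $\alpha\in(0,1/2)$ there is a $b\ge4$ such that, for every source and a uniformly random kernel $G$,*

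$$\mathbb E_G\sum_{k=1}^b\varphi_k\le b^{1/2+3\alpha}\varphi .$$

*Proof.* Let $\mu$ be the random distribution $\mathrm{Ber}_{(P_1,\dots,P_b)}$. For $u\in\mathbb F_2^{k-1}$ and $a\in\mathbb F_2$, let $\mu[u,a]$ be the mass of the set $\{x:(Gx)_{\le k}=(u,a)\}$. Then

$$z_k=\mathbb E\sum_u2\sqrt{\mu[u,0]\,\mu[u,1]},\qquad t_k=\mathbb E\sum_u\big|\mu[u,0]-\mu[u,1]\big| .$$

We use repeatedly that $G$, and likewise $G^{\top}$, maps a fixed nonzero vector to a uniformly random nonzero vector.

*Case 1: $\min\{z,t\}\le1/b$.* By subadditivity of the square root, the sum in $z_k$ is at most $\sum\sqrt{\mu(x)\mu(x')}$, taken over the ordered pairs with $(G(x\oplus x'))_{\le k}=(0,\dots,0,1)$. Each pair $x\ne x'$ qualifies with probability $2^{b-k}/(2^b-1)\le2^{1-k}$. Since $\mathbb E\big(\sum_x\sqrt{\mu(x)}\big)^2=(1+z)^b$, we get

$$\mathbb E_G z_k\le2^{1-k}\big((1+z)^b-1\big).\tag{2}$$

Next let $\hat\mu(v):=\sum_x(-1)^{v\cdot x}\mu(x)$. Then $\mathbb E|\hat\mu(v)|=t^{|v|}$, where $|v|$ is the Hamming weight. Fourier inversion gives

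$$\mu[u,0]-\mu[u,1]=2^{1-k}\sum_{\lambda\in\mathbb F_2^{k-1}}(-1)^{\lambda\cdot u}\,\hat\mu\big(G^\top(\lambda,1,0,\dots,0)\big).$$

Taking absolute values and summing over $u$ yields

$$\mathbb E_Gt_k\le2^{k-1}\,\frac{(1+t)^b-1}{2^b-1}\le2^{k-b}\big((1+t)^b-1\big).\tag{3}$$

For $0\le y\le1/b$ we have $(1+y)^b-1\le2by$. Use (2) if $z\le t$, and (3) otherwise. By Jensen's inequality,

$$\mathbb E_G\sum_k\varphi_k\le\frac{(2b)^\alpha}{1-2^{-\alpha}}\,\varphi,$$

which suffices for large $b$.

*Case 2: $\min\{z,t\}>1/b$.* The variable $I:=-\log\mu(X)$ is a sum of $b$ independent nonnegative terms $I_j$ with $\mathbb E\,2^{I_j}\le2$. Put $H:=\mathbb EI$ and $\tau:=b^{1/2+\alpha}\le b$. Bernstein's inequality for subexponential variables [24, Theorem 2.8.1] gives

$$\Pr(|I-H|>\tau)\le\kappa:=2\exp(-c_0b^{2\alpha}),$$

where $c_0>0$ is an absolute constant.

Suppose first that $k\le H-2\tau$. Let $\nu$ be the restriction of $\mu$ to the points of mass at most $2^{\tau-H}$. The discarded mass has expectation at most $\kappa$. Define $\chi(y):=(-1)^{y_k}$ if $y_{<k}=0$, and $\chi(y):=0$ otherwise. Then

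$$\sum_u(\nu[u,0]-\nu[u,1])^2=\sum_{x,x'}\nu(x)\nu(x')\,\chi(G(x\oplus x')).$$

The values of $\chi$ on nonzero vectors sum to $-1$, so the terms with $x\ne x'$ have nonpositive expectation over $G$. The remaining terms sum to at most $2^{\tau-H}$. By the Cauchy–Schwarz inequality,

$$\mathbb E_Gt_k\le\kappa+\sqrt{2^{k-1}2^{\tau-H}}\le\kappa+2^{-\tau/2}.$$

Suppose next that $k\ge H+2\tau+1$. List the at most $2^{H+\tau}$ points of mass at least $2^{-H-\tau}$. Predict $U_k$ from the first listed point that is consistent with $U_{<k}$. This can fail only if $X$ is not listed or another listed point is consistent. Averaged over $G$, the failure probability is at most $\kappa+2^{H+\tau}2^{1-k}\le\kappa+2^{-\tau}$. The optimal predictor fails with probability $\mathbb E\min\{P',1-P'\}$. Jensen's inequality therefore gives

$$\mathbb E_Gz_k\le2\sqrt{\kappa+2^{-\tau}}.$$

In both ranges, $\mathbb E_G\varphi_k\le1/b$ once $b$ exceeds a threshold depending only on $\alpha$. At most $4\tau+2$ indices remain, each with $\varphi_k\le1$. Since $\varphi>b^{-\alpha}$, the total is at most $4\tau+3\le7b^{1/2+2\alpha}\varphi$. This suffices for large $b$. ∎

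**Lemma 4.** *Let $\alpha$ and $b$ be as in Lemma 3. Let $p_1,\dots,p_M$ be independent and identically distributed with finite support. Draw the kernels uniformly and independently of each other and of $p$. Then the ideal encoder satisfies $\mathbb EK\le2bM^{1/2+6\alpha}$.*

*Proof.* By Lemma 2(a), the pairs $(p_j,x_j)$ are independent copies of a source, and they are independent of the kernels. Starting from $(p,x)$ at the root, use the maps $T_d$ and formula (1) to assign vectors $(p^v,x^v)$ to every node $v$ of the complete $b$-ary tree of height $\ell$. If the encoder visits $v$, these are its input and output there.

Fix the kernels. The pairs $(p^v_j,x^v_j)$ at a node arise by applying one function to disjoint groups of pairs at its parent. By induction, they are independent copies of a source, which is a child of the parent's source. Its parameters $z_v,t_v,\varphi_v$ depend only on the kernels used above $v$. By Lemma 3, the sum of $\varphi_v$ over the nodes at depth $i$ has expectation at most $b^{(1/2+3\alpha)i}$. Summing over $i<\ell$ gives at most $M^{1/2+3\alpha}$.

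A call at $v$ executes E3 only if $|2p^v_j-1|>\eta$ for some $j$, and $2\sqrt{p^v_j(1-p^v_j)}>\eta$ for some $j$. Given the kernels, Markov's inequality and a union bound show that this has probability at most

$$\min\{1,\,Mt_v/\eta,\,Mz_v/\eta\}\le M^{3\alpha}\varphi_v .$$

Each such call makes $b$ further calls. Hence $\mathbb EK\le1+bM^{1/2+6\alpha}$. ∎

### 3.3 The main theorem

The prover needs only the following access to $\pi$.

**Definition 2.** A *next-bit sampler* for $\pi$ is a randomized algorithm that takes a prefix $u$ and a tolerance $\beta>0$ and returns a bit. Its probability $q_\beta(u)$ of returning $1$ must satisfy, for each $i\le n$,

$$\mathbb E_{x\sim\pi}\big|\,q_\beta(x_{<i})-\pi(x_i=1\mid x_{<i})\,\big|\le\beta .$$

For instance, the sampler may run a Markov chain with the first coordinates pinned to $u$. From now on, $w$ takes rational values and can be evaluated in time $s\ge n$.

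**Theorem 5.** *Fix $\gamma>0$. For $0<\epsilon\le1/2$ and $2^{-n/\epsilon}\le\delta\le1/2$, there is a number*

$$N=O\big((n/\epsilon)^{2+\gamma}\log\delta^{-1}\big)$$

*and a two-message public-coin protocol with $O(nN)$ bits of communication. The verifier evaluates $w$ at $N$ points, runs in time $\tilde O(sN)$, and outputs a number $\hat Z$. The following hold.*

*(i) For every $w$, with probability at least $1-\delta$ over the verifier's message, no reply yields $\hat Z>e^\epsilon Z$.*

*(ii) If $Z>0$, a prover with a next-bit sampler for $\pi$ achieves $\hat Z\ge e^{-\epsilon}Z$ with probability at least $1-\delta$. It makes $O(n^2N/\epsilon)$ calls with tolerance $1/\mathrm{poly}(n/\epsilon)$ and uses $\mathrm{poly}(n/\epsilon)$ additional expected time.*

*Proof.* Choose $\alpha$ so that $1/2-6\alpha=1/(2+\gamma)$, and take $b$ from Lemma 3. Let $M$ be the least power of $b$ that is at least $(500bn/\epsilon)^{2+\gamma}$. Put

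$$J:=\lceil4n/\epsilon\rceil,\qquad\beta:=\frac1{20nMJ},\qquad h:=\lceil\log(2/\delta)\rceil,\qquad N:=hM .$$

The verifier runs $h$ independent copies of Algorithm V in parallel. It computes each value through logarithms, rounding down by a factor of at most $e^{\epsilon/2}$, and outputs the largest. Since $\epsilon M\ge10^6n/\epsilon$ and $h\le n/\epsilon+2$, we have

$$2he^{-\epsilon M}\le\delta/2 .\tag{4}$$

Part (i) now follows from Lemma 1.

*The prover.* For one challenge, the prover builds the witnesses column by column. At column $i$, it calls the sampler $J$ times on each current prefix $x^j_{<i}$ and lets $p_j$ be the fraction of ones. It then runs Algorithm E on $(\ell,p,r_i)$, which returns $c_i$ and column $i$. The resource bounds follow. It remains to show that $V(c)\ge e^{-\epsilon/2}Z$ with probability at least $0.7$, for then all $h$ copies fail with probability at most $0.3^h\le\delta/2$.

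*The ideal run.* Consider the run that uses an exact next-bit sampler and the ideal encoder. By Lemma 2(a), each column is drawn from $\mathrm{Ber}_p$, whatever the kernels are. Hence the rows, together with their estimates $p_j$, are independent, identically distributed, and independent of the kernels. The estimates are unbiased, so each row has distribution $\pi$.

Couple the real and ideal runs step by step until they first differ. The prefixes in the ideal run follow $\pi$, so each sampler call causes the first difference with probability at most $\beta$. Each mask $r_i$ is independent of the earlier steps, so Lemma 2(b) applies to each column. The two runs therefore have the same witnesses and the same length $|c|$, except with probability

$$nMJ\beta+n/(2M)\le0.1 .$$

*The value in the ideal run.* Let $Q$ be the product, over the columns, of the probabilities $\mathrm{Ber}_p$ assigns to them. Lemmas 2(c) and 4 give $2^{nM-|c|}Q\ge2^{-L}$, where $L\ge0$ and $\mathbb EL\le12bnM^{1/2+6\alpha}$.

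Let $D:=Q/\prod_j\pi(x^j)$. This ratio has one factor for each bit of each row. Suppose the true conditional probability of a one is $\theta\in(0,1)$. Then the factor has conditional expectation

$$\mathbb E\Big[\frac{p_j^2}{\theta}+\frac{(1-p_j)^2}{1-\theta}\Big]=1+\frac{\operatorname{Var}p_j}{\theta(1-\theta)}=1+\frac1J .$$

If $\theta\in\{0,1\}$, the factor equals $1$. Thus $\mathbb ED\le e^{nM/J}$.

By Markov's inequality, with probability at least $0.8$ neither $L$ nor $D$ exceeds ten times the bound on its mean. In that case

$$\frac{L\ln2+\ln D}{M}\le120bnM^{6\alpha-1/2}+\frac{\ln10}{M}+\frac nJ\le\frac\epsilon2,$$

and consequently

$$2^{nM-|c|}\prod_{j=1}^M\pi(x^j)\ge\frac{2^{-L}}{D}\ge e^{-\epsilon M/2}.\tag{5}$$

The left side is $(V(c)/Z)^M$. Subtracting the coupling error leaves a success probability of at least $0.7$. ∎

**Remark 1.** Part (i) assumes nothing about the sampler. A programming error or an unmixed chain can make the certified bound weak, but cannot raise the probability of a false bound above $\delta$. Smaller values of $\delta$ are reached by taking the median of independent parallel runs.

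### 3.4 Example: Perfect matchings and common bases

For a prefix $u$, let the *prefix sum* $Z(u)$ be the total weight of the strings that extend $u$. We abbreviate "fully polynomial randomized approximation scheme" to fpras.

**Corollary 6.** *If the prefix sums of a family of weight functions admit an fpras, the prover in Theorem 5 runs in expected time polynomial in the instance size, $n$, and $1/\epsilon$.*

*Proof.* Estimate $Z(u0)$ and $Z(u1)$ within a factor $e^{\beta/4}$, each with failure probability at most $\beta/4$. Choose the next bit in proportion to the estimates. When both estimates succeed, the log-odds are off by at most $\beta/2$, so the probability is off by at most $\beta/8$. The total error is below $\beta$. ∎

Encode a perfect matching of a graph on $v$ vertices by repeatedly naming the partner of the least unmatched vertex. Then $n=O(v\log v)$, and validity is checked in time $\tilde O(v)$ from the adjacency matrix. A prefix sum is a sum of at most $v$ perfect matching counts of induced subgraphs. These counts admit an fpras in all graphs [18]. A polynomial-time prover can therefore certify a lower bound within a factor $e^\epsilon$, with verifier time

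$$\tilde O\big(v^{3+\gamma}\epsilon^{-2-\gamma}\log\delta^{-1}\big).$$

At fixed accuracy, this is close to the $\tilde O(v^3)$ time of the recent fpras for *bipartite* graphs [9]. We know of no comparably fast algorithm for general graphs. For the permanent itself, that algorithm leaves our verifier no advantage in time.

The common bases of two matroids given by independence oracles also admit an fpras [19, 10]. For rank $k$ and $m$ elements, encode a base as an increasing list, so that $n=k\lceil\log m\rceil$. By deletion and contraction, a prefix sum is a sum of at most $m$ counts for pairs of minors. The verifier makes $O((k\log m/\epsilon)^{2+\gamma}\log\delta^{-1})$ independence queries, a number polylogarithmic in the size of the ground set.

### 3.5 Example: Sequential importance sampling and rejection sampling

Consider a proposal $g$ that generates a string bit by bit with computable probabilities and can be resumed from any prefix. It may abort, as a sequential rejection sampler does. Assume $g(x)>0$ whenever $w(x)>0$. The estimator is $W=w(x)/g(x)$, with $W=0$ after an abort. Let $R$ be a known bound on its critical ratio $\mathbb E[W^2]/Z^2=\mathbb E_\pi[\pi(x)/g(x)]$.

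Given a prefix $u$, draw $B$ completions, select one in proportion to $W$, and return its next bit. If all weights vanish, return any bit. To analyze this rule, put $\rho(x):=\pi(x\mid u)/g(x\mid u)$, which has mean $1$ under the proposal. By Jensen's inequality, a string $x$ is selected with probability at least

$$B\,g(x\mid u)\,\frac{\rho(x)}{\rho(x)+B-1}\ge\pi(x\mid u)\Big(1-\frac{\rho(x)}{\rho(x)+B}\Big)\ge\pi(x\mid u)\Big(1-\sqrt{\rho(x)/B}\Big).$$

Averaged over the prefixes of a given length, the total variation error is thus at most

$$\mathbb E_\pi\sqrt{\frac1B\cdot\frac{\pi(x)}{g(x)}\cdot\frac{g(u)}{\pi(u)}}\le\sqrt{R/B},$$

by the Cauchy–Schwarz inequality and $\sum_ug(u)\le1$.

Taking $B=\lceil R/\beta^2\rceil$ gives a next-bit sampler. The prover in Theorem 5 then makes $R\cdot\mathrm{poly}(n/\epsilon)$ runs of the proposal. The verifier's cost does not depend on $R$, which may be exponential.

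## 4 Extensions to several provers and several rounds

### 4.1 Two-sided guarantees from one honest prover

A general verifier whose cost ignores the sampler is unlikely to obtain upper bounds from a single prover. The argument is standard.

**Proposition 7.** *Suppose a two-message protocol with a polynomial-time verifier has the following properties for every Boolean circuit $w$ with $Z>0$. Some prover makes it output a number in $[0.9Z,1.1Z]$ with probability at least $2/3$. No prover makes it output a number outside this interval with probability above $1/3$. Then the polynomial hierarchy collapses.*

*Proof.* Given a formula, construct $w$ so that $Z$ is one more than the number of satisfying assignments. Accept if the output is a number at most $1.1$. This is a two-message proof of unsatisfiability. Hence $\mathrm{coNP}\subseteq\mathrm{AM}$ [12, 5], which collapses the hierarchy [6]. ∎

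When the task is sent to many agents, however, it suffices that one of them is honest. The verifier broadcasts the message of Theorem 5 and checks each reply. The certificate with the largest rounded value $\hat Z$ is the *winner*.

**Theorem 8.** *In the setting of Theorem 5, suppose $Z>0$ and at least one prover follows the protocol with a next-bit sampler. The other provers may collude and may see its reply. Then:*

*(a) With probability at least $1-\delta$, we have $e^{-\epsilon}Z\le\hat Z\le e^\epsilon Z$.*

*(b) For any fixed $f:\{0,1\}^n\to[0,1]$, with probability at least $1-\delta$, the average $\bar f$ over the winner's witnesses satisfies $|\bar f-\mathbb E_\pi f|\le\sqrt\epsilon$.*

*(c) A uniformly chosen witness of the winner has a distribution within total variation distance $\sqrt\epsilon+\delta$ of $\pi$.*

*Proof.* By the proof of Theorem 5, the honest prover ensures that the winner $c$ satisfies $V(c)\ge\hat Z\ge e^{-\epsilon}Z$, except with probability $\delta/2$. Lemma 1 covers all certificates at once, so (a) follows from (4).

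For (b), let $\lambda=\pm4\sqrt\epsilon$ and consider the weights

$$w_\lambda(x):=w(x)\exp\big(\lambda(f(x)-\mathbb E_\pi f)\big).$$

By Hoeffding's lemma, they sum to at most $e^{\lambda^2/8}Z=e^{2\epsilon}Z$. Apply Lemma 1 to both weight functions and all $h$ challenges. By (4), except with probability $\delta/2$, every certificate satisfies

$$V(c)\exp\big(\lambda(\bar f-\mathbb E_\pi f)\big)\le e^{3\epsilon}Z .$$

For the winner, this gives $\lambda(\bar f-\mathbb E_\pi f)\le4\epsilon$ for both signs, which is (b).

For (c), take $f$ to be the indicator of a set $A$. The chosen witness lies in $A$ with probability $\mathbb E\bar f\le\pi(A)+\sqrt\epsilon+\delta$. ∎

The provers need not know $f$, so one set of witnesses serves many queries, by a union bound.

### 4.2 From private coins to public coins

Goldwasser and Sipser devised their protocol in order to remove private coins from interactive proofs. Our certificates do the same while keeping the prover efficient.

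Consider an interactive proof with $q$ rounds. In round $i$, the verifier sends $a_i$ and the prover replies $y_i$, both of fixed length. Append the verifier's $m$ private coins as a last message $a_{q+1}$. Call $a_1y_1\cdots a_qy_qa_{q+1}$ the *extended transcript*, and let $n:=\sum_i|a_i|$. A *next-bit sampler for the verifier* is defined as in Definition 2, for the verifier's $n$ bits in the extended transcript of an honest execution on a yes-instance. If one-way functions exist, a black-box transformation needs some such extra access [23].

**Theorem 9.** *Fix $\gamma>0$. Suppose a $q$-round interactive proof with completeness $2/3$ and soundness error $1/3$ has a next-bit sampler for its verifier. Then the same problem has a public-coin proof with $q+1$ rounds and the same error bounds. For some $M=O(n^{2+\gamma})$, the new verifier runs $M$ copies of the old one and uses $\tilde O(nM)$ additional time. The new prover runs $M$ copies of the old one, makes $O(n^2M)$ sampler calls with tolerance $1/\mathrm{poly}(n)$, and uses $\mathrm{poly}(n)$ additional expected time.*

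*Proof.* Take $b,M,J,\beta$ from the proof of Theorem 5 with $\epsilon=1/10$. The kernels are derived from the first public coins by rejection sampling. If this fails, which we arrange to have probability at most $0.01$, identity matrices are used.

In round $i\le q+1$, the new verifier sends $|a_i|$ masks. The prover returns one description per mask, thereby specifying messages $a_i^1,\dots,a_i^M$ as in step V3. If $i\le q$, it also returns replies $y_i^1,\dots,y_i^M$. At the end, the verifier checks that each of the $M$ transcripts is consistent with its coins $a^j_{q+1}$. Let $A$ be the number of accepting transcripts and $|c|$ the total length of the descriptions. The verifier accepts if all transcripts are consistent and

$$nM-|c|+A\ge(m+1/2)M .\tag{6}$$

*Soundness.* Give a full extended transcript the score $\sigma=0$ if it is inconsistent, $\sigma=1$ if it is consistent and rejecting, and $\sigma=2$ if it is consistent and accepting. Extend the score backward over the rounds by

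$$\sigma(u):=\sum_a\max_y\sigma(uay),$$

with $y$ empty in the last round. The score of the empty transcript is the maximum, over prover strategies, of the total score over all coin strings. On a no-instance it is at most $(4/3)2^m$.

Let $\Delta_i$ be the number of mask bits minus the number of description bits in the first $i$ rounds. Put $\Phi_i:=2^{\Delta_i}\prod_j\sigma(u^j)$, where $u^j$ is the $j$th transcript so far. Condition on the first $i-1$ rounds. For each fixed tuple of descriptions in round $i$, the messages $a_i^j$ are independent and uniform. Bound the prover's choice of replies by the maximum, and its choice of descriptions by the sum. Kraft's inequality then shows that $\Phi_i$ has conditional expectation at most $\Phi_{i-1}$. Hence

$$\mathbb E\,\Phi_{q+1}\le(4/3)^M2^{mM}.$$

Acceptance implies $\Phi_{q+1}\ge2^{(m+1/2)M}$. It therefore has probability at most $(4/(3\sqrt2))^M<1/3$.

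*Completeness.* The prover generates the verifier's bits as in Theorem 5 and obtains the replies from $M$ independent copies of the old prover. In the ideal run, the rows are independent honest executions. Indeed, given a prefix and the old prover's coins, the old verifier's coins are uniform among those consistent with the prefix.

It also follows that the true conditional probabilities of the $n$ verifier bits in a row telescope to $2^{-m}$. The derivation of (5) used $\pi(x^j)$ only as the product of these conditional probabilities. Thus, with probability at least $0.8$,

$$nM-|c|\ge mM-(M/20)\log e\ge(m-0.08)M .$$

By Hoeffding's inequality, $A\ge0.6M$ with probability at least $0.99$. These two bounds imply (6). Subtracting $0.1$ for the coupling and $0.01$ for the kernels leaves a success probability of at least $0.68$. ∎

## 5 Concluding remarks

We showed that sequential sampling suffices to produce a two-message certificate of an almost tight lower bound, at a verification cost that does not depend on the sampler. This answers the question of Harviainen, Kaski, and Koivisto on verifying Markov chain, importance, and rejection samplers in two senses: from below with one prover, and from both sides with one honest prover among many. It does not give low-degree circuits for these samplers, nor a two-sided guarantee from a single untrusted prover. It also requires conditional sampling, which a sampler for $\pi$ alone need not provide.

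The construction is theoretical. The prover's overhead is a sizable polynomial, and the constant $2^b$ grows rapidly as $\gamma$ decreases.

The number of witnesses is governed by the loss in Lemma 2(c). An encoder with the same properties and loss $M^{\theta}$ per column, for a constant $0\le\theta<1/2$, would need only $O((n/\epsilon)^{1/(1-\theta)})$ witnesses. How few suffice for an efficient prover? And for which natural counting problems can a single prover certify the matching upper bound, in two messages, faster than one sample can be drawn?
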